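# Path Dependence under Adaptive AI Delegation with Many Skills

Claude

*Autonomous unpublished manuscript*

## Abstract

Huang and Vishnoi showed that a learner with one skill and squared loss, whose reliance on AI adapts to performance, has two long-run regimes separated by a monotone curve. For several skills their evidence is numerical. We prove the basin partition for any number of skills and a general class of convex losses. Every trajectory converges to one of three equilibria, and those reaching the saddle form a smooth connected hypersurface, which we confine to an explicit band. In their two-skill model, we show for all parameter values that this surface is the graph of a single delegation threshold. For any number of aggregated skills, the threshold exists and increases in every skill when $\kappa(1-\theta_a)^2\ge\max_i\Delta_i$. The constant in this condition is optimal. Below it, raising an initial skill can move a learner from mastery to complete skill loss.

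## 1 Introduction

A task handed to an AI system is a task that the learner does not practice. Less practice lowers skill, and lower skill makes further delegation attractive. Huang and Vishnoi [1] model this loop by a planar system in a skill $\theta$ and a delegation level $p$. Their main theorem [1, Theorem 3.2] gives a nondecreasing differentiable curve $p=\psi(\theta)$. Learners starting above it lose their skill, and learners starting below it master the task.

Most tasks draw on several skills, which decay at different rates and can cover for one another. This introduces an opposing feedback: a strong skill reduces the error from which the others learn. A two-skill model with this feature is proposed in [1, Section A.4], where its equilibria are computed and its basins are simulated. This leaves a question: *which parts of the scalar basin theorem remain true when skills interact?*

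**Related work.** The proof in [1] uses the Poincaré–Bendixson theorem and an order-preserving flow. The first requires two dimensions, and the coordinatewise order is lost in the two-skill model. Park, Kim and Han [2] study a related bistable planar model and simulate a two-skill variant. Frigerio et al. [3] and Lambiotte [4] obtain bistability in population models of skill erosion. We know of no earlier proof of the basin partition for interacting skills.

Separating hypersurfaces are classical for strongly monotone systems [5, 6], and the first case of Theorem 3.4 follows the comparison argument of [1]. Our two Lyapunov functions are nonlinear analogues of the potential and the relative-entropy invariant of rescaled partnership games [7]. The time-average argument in Section 5.1 is also standard for replicator dynamics [7]. The convexity estimate in Section 5.2 is familiar from saddle-point dynamics [8]. Our use of state-dependent cones follows the idea of differential positivity [9].

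**Our contributions.**

- We prove global convergence and the existence of a smooth separatrix for any number of skills and general convex losses (Theorem 3.1).
- We give closed-form sufficient conditions for membership in each basin (Theorem 3.2). For one skill, [1] gives an approximation of the boundary without an error bound.
- We prove that the two-skill model of [1] has a unique delegation threshold for all parameter values (Theorem 3.3).
- We give conditions under which the full scalar theorem, including monotonicity, holds in every dimension (Theorem 3.4). For aggregated skills, the constant in the condition cannot be improved (Theorem 3.5).

## 2 Model

**State and dynamics.** The state is $z=(\theta,p)\in\Omega:=(0,1)^{n+1}$. Here $\theta$ lists $n$ skills and $p$ is the fraction of tasks delegated. Let $\ell(\theta)$ be the loss of independent work, $\ell_a$ the loss of the AI, $g(\theta)$ the potential driving decay, and $\kappa>0$ the adaptation rate. With $m_i=\theta_i(1-\theta_i)$, the update rules of [1] read
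$$
\dot\theta_i=-m_i\bigl[(1-p)\,\partial_i\ell+p\,\partial_i g\bigr],\qquad
\dot p=\kappa p(1-p)\bigl(\ell(\theta)-\ell_a\bigr).\tag{1}
$$

**Assumptions.** The functions $\ell,g$ are $C^1$ on $[0,1]^n$ and extend to $C^\infty$ functions near $K=(0,1]^n\setminus\{\mathbf 1\}$. In addition:

- **(A1)** $\ell$ is convex, $\ell(\mathbf 1)=0$, and $\partial_i\ell<0$ whenever $\theta_i<1$.
- **(A2)** $g$ is strictly convex, $\nabla^2g\succ0$ on $K$, and $\partial_i g\le0$ whenever $\theta_i=0$.
- **(A3)** $0<\ell_a<\ell(\theta^L)$, where $\theta^L$ minimizes $g$ on $[0,1]^n$.

In logit coordinates the vector field is smooth and bounded, so it defines a complete flow on $\Omega$.

**Aggregated skills.** Take $w_i,\Delta_i>0$ with $\sum_iw_i=1$, and $\theta_a\in(0,1)$. Put $e=1-\sum_iw_i\theta_i$ and $e_a=1-\theta_a$. The choices $\ell=e^2$, $\ell_a=e_a^2$ and $g=\frac12\sum_i\Delta_i\theta_i^2$ satisfy the assumptions, with $\theta^L=\mathbf 0$, and give
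$$
\dot\theta_i=m_i\bigl[2w_i(1-p)e-\Delta_ip\,\theta_i\bigr],\qquad \dot p=\kappa p(1-p)(e^2-e_a^2).\tag{2}
$$
For $n=2$ this is the model of [1, Section A.4]. For $n=1$ it is their main model, after rescaling time and parameters.

**The saddle.** Let $\theta^\dagger$ be the unique solution of
$$\min\{g(\theta):\theta\in[0,1]^n,\ \ell(\theta)\le\ell_a\}.$$
Slater's condition gives a multiplier $s^\dagger\geq 0$ such that $\theta^\dagger$ minimizes $g+s^\dagger\ell$ on the cube. By (A3), $s^\dagger>0$ and $\ell(\theta^\dagger)=\ell_a$. By (A1) and (A2), every $\theta^\dagger_i$ is positive.

Call $i$ *free* if $\theta_i^\dagger<1$ and *saturated* otherwise. A free index exists because $\ell_a>0$, and it determines $s^\dagger=-\partial_ig/\partial_i\ell$ uniquely. Set $p^\dagger=1/(1+s^\dagger)$ and $z^\dagger=(\theta^\dagger,p^\dagger)$. In (2),
$$\theta_i^\dagger=\min\{1,\ 2w_is^\dagger e_a/\Delta_i\},\tag{3}$$
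so the saddle can lie on the boundary of $\Omega$.

## 3 Theoretical results

Let $B_{\rm high}$, $B_{\rm low}$ and $\Sigma$ be the sets of points of $\Omega$ whose trajectories converge to $(\mathbf 1,0)$, $(\theta^L,1)$ and $z^\dagger$, respectively.

**Theorem 3.1 (Basin partition for any number of skills).** *For ODE (1):*

1. *The sets $B_{\rm high}$, $B_{\rm low}$ and $\Sigma$ partition $\Omega$.*
2. *Both basins are open and connected, and each contains all points of $\Omega$ sufficiently near its equilibrium.*
3. *$\Sigma$ is a connected embedded $C^\infty$ hypersurface, and it is the boundary in $\Omega$ of each basin.*

The saddle need not be interior or hyperbolic. To locate $\Sigma$, write
$$s=\frac{1-p}{p},\qquad V=g(\theta)+s\bigl(\ell(\theta)-\ell_a\bigr),\qquad V^\dagger=g(\theta^\dagger),$$
and let $D(a\|b)=a\log\frac ab+(1-a)\log\frac{1-a}{1-b}$.

**Theorem 3.2 (Explicit basin tests).** *Suppose that $(\theta,p)\in\Omega$ satisfies*
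$$V<V^\dagger\qquad\text{or}\qquad D(p^\dagger\|p)>\kappa p^\dagger\sum_iD(\theta_i^\dagger\|\theta_i).$$
*Then $p\ne p^\dagger$. The point lies in $B_{\rm low}$ if $p>p^\dagger$, and in $B_{\rm high}$ if $p<p^\dagger$. In particular, on $\Sigma$,*
$$|p-p^\dagger|^2\le\tfrac12\kappa p^\dagger\sum_iD(\theta_i^\dagger\|\theta_i).$$

A hypersurface could still fold over itself. We say that the *threshold law* holds if there is a $C^\infty$ function $\psi:(0,1)^n\to(0,1)$ with
$$B_{\rm low}=\{p>\psi(\theta)\},\qquad B_{\rm high}=\{p<\psi(\theta)\}.$$

**Theorem 3.3 (Threshold law for two skills).** *For ODE (2) with $n=2$, the threshold law holds for all values of $\theta_a,\kappa,w_i,\Delta_i$.*

**Theorem 3.4 (Monotone threshold in every dimension).** *The threshold law holds, with $\partial_i\psi>0$ everywhere for every $i$, in each of the following cases:*

1. *ODE (1), if $\partial_{ij}\ell\le0$ and $\partial_{ij}g\le0$ for all $i\ne j$.*
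2. *ODE (2), if $\kappa(1-\theta_a)^2\ge\max_i\Delta_i$.*

The first condition is empty when $n=1$. The second asks that reliance adapt quickly compared with skill decay.

**Theorem 3.5 (More skill can be harmful).** *For every $c\in(0,1)$ there is an instance of (2) with $n=2$, $\Delta_1=\Delta_2=\Delta$ and $\kappa(1-\theta_a)^2=c\Delta$ in which $\partial_2\psi<0$ on a nonempty open set.*

In such an instance, two learners can start with the same delegation level and the same first skill, and the one with the larger second skill converges to $(\mathbf 0,1)$ while the other converges to $(\mathbf 1,0)$.

**Proposition 3.6 (Endpoints and AI quality).** *Whenever the threshold law holds, $\psi(\theta)\to1$ as $\theta\to\mathbf 1$. If $\theta^L=\mathbf 0$, then also $\psi(\theta)\to0$ as $\theta\to\mathbf 0$. If the law holds for two AI losses $\tilde\ell_a<\ell_a$, with the other data fixed, then $\tilde\psi<\psi$ everywhere.*

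Theorem 3.4 and Proposition 3.6 contain [1, Theorem 3.2] as the case of one skill and squared loss.

### 3.1 Overview of the proofs

**Theorems 3.1 and 3.2.** Skill and reliance descend different potentials. After division by $p$, however, both descend $V$, the Lagrangian of the convex program defining $\theta^\dagger$. This gives convergence. Convexity leaves the saddle exactly one unstable direction, and it supplies a second Lyapunov function that locates $\Sigma$.

**Theorems 3.3 and 3.4.** We transport a normal to $\Sigma$ backward from the saddle and show that its delegation component never vanishes. For fast adaptation, one invariant cone suffices. For two skills and arbitrary parameters, we use different cones in three regions, together with the fact that the normal annihilates the vector field.

**Theorem 3.5.** We place the saddle on a face of the cube, where the sign of $\partial_2\psi$ is governed by a scalar linear equation.

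## 4 Alternative specifications and robustness

Theorem 3.4 proves a smooth increasing threshold for several scalar variants whose basin structure is only observed in [1].

*Power losses.* Take $\ell=(1-\theta)^\alpha$ and $g=\Delta\theta^\alpha$ with any $\alpha>1$.

*Learning from AI.* Take $\ell=(1-\theta)^2$ and $g=\Delta\theta^2+\beta(\theta-\theta_a)^2$ with $\beta\ge0$. Then $\theta^L=\beta\theta_a/(\beta+\Delta)<\theta_a$, so (A3) holds.

*Separate task types.* For any $n$, the first case of Theorem 3.4 also covers $\ell=\sum_iw_i(1-\theta_i)^2$ and $g=\sum_i\Delta_i\theta_i^2$, with no restriction on $\kappa$.

## 5 Proofs from Section 3

We use two standard results.

- **Center-stable manifold theorem** [10, Theorem III.7]. At a zero of a $C^\infty$ vector field, let $E^{cs}$ be the generalized eigenspace of the eigenvalues with nonpositive real part. For each finite $k\geq1$ there are a neighborhood $U$ and an embedded $C^k$ disc $M$ tangent to $E^{cs}$, such that $M$ contains every point whose forward orbit stays in $U$.
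- **Cooperative systems** [5, Chapters 3–4]. A smooth system on a convex open set whose Jacobian has nonnegative off-diagonal entries preserves the coordinatewise order. If the Jacobian is also irreducible, the derivative of the flow has positive entries at positive times. A time-dependent linear system with nonnegative off-diagonal coefficients preserves the nonnegative and nonpositive orthants.

The *rescaled flow* is that of (1) divided by $p$. It has the same orbits as (1).

### 5.1 Proof of Theorem 3.1: basin partition

Write $f$ for the vector field (1) and $x_i=\log\frac{\theta_i}{1-\theta_i}$. Since $\dot\theta_i=-pm_i\partial_iV$ and $\dot s=-\kappa s(\ell-\ell_a)$,
$$-\dot V=p\sum_im_i(\partial_iV)^2+\kappa s(\ell-\ell_a)^2\ \ge\ c_0|\dot z|^2,\qquad c_0=\min\{1,1/\kappa\}.\tag{4}$$

**Equilibria.** The zeros of $f$ in $\overline\Omega$ have only finitely many $\theta$-components. Indeed, at a zero, $\theta$ minimizes $(1-p)\ell+pg$ on the smallest face of the cube containing it.

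- If $p=0$, then $\theta$ is a vertex by (A1).
- If $p=1$, then $\theta$ is the unique minimizer of $g$ on that face.
- If $0<p<1$, then $\ell(\theta)=\ell_a$, so $\theta$ is the unique minimizer of $g$ on that face subject to $\ell\le\ell_a$.

At $\theta=\theta^\dagger$, the equation of a free index forces $p=p^\dagger$. Thus $z^\dagger$ is an isolated zero in $\overline\Omega$.

**Convergence.** Suppose first that $V\to-\infty$. Then $s\to\infty$, so $p\to0$. For any $\delta>0$, (A1) and compactness show that eventually $\dot x_i$ exceeds a positive constant whenever $\theta_i\le1-\delta$. Hence $\theta\to\mathbf 1$.

Otherwise (4) gives $\int_0^\infty|\dot z|^2<\infty$. As $\dot z$ is uniformly continuous, $f(z(t))\to0$. The limit set of $\theta(t)$ is then finite and connected, so $\theta(t)\to\theta^*$ for some $\theta^*$.

Let $\bar p$ be a limit of $t^{-1}\int_0^tp$ along a sequence $t\to\infty$. Along that sequence,
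$$x_i(t)/t\to-\partial_i\bigl[(1-\bar p)\ell+\bar pg\bigr](\theta^*).$$
This limit is nonpositive if $\theta_i^*=0$, zero if $0<\theta_i^*<1$, and nonnegative if $\theta^*_i=1$. By convexity, $\theta^*$ minimizes $(1-\bar p)\ell+\bar pg$ on the whole cube. There are three cases.

- If $\ell(\theta^*)>\ell_a$, then $p\to1$ and $\theta^*=\theta^L$.
- If $\ell(\theta^*)<\ell_a$, then $p\to0$ and $\theta^*=\mathbf 1$.
- If $\ell(\theta^*)=\ell_a$, then $0<\bar p<1$ by (A3). Hence $\theta^*=\theta^\dagger$, and $f(z(t))\to0$ gives $p\to p^\dagger$.

This proves part 1.

**The basins.** We have $V\ge V^\dagger$ on $\Sigma$ by (4), and on $\{p=p^\dagger\}$ by the definition of $s^\dagger$. The set $\{V<V^\dagger\}$ is forward invariant. Therefore
$$\{V<V^\dagger,\ p>p^\dagger\}\subset B_{\rm low},\qquad\{V<V^\dagger,\ p<p^\dagger\}\subset B_{\rm high}.\tag{5}$$
The function $V$ tends to $g(\theta^L)<V^\dagger$ at $(\theta^L,1)$ and to $-\infty$ at $(\mathbf 1,0)$. So each basin contains the intersection of $\Omega$ with a ball around its equilibrium. Every orbit in the basin enters this open convex set, which proves part 2.

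**Linearization at the saddle.** In the coordinates $(\theta,s)$, the rescaled field has components $-m_i\partial_iV$ and $-\kappa s(1+s)\partial_sV$. At $z^\dagger$, the Jacobian row of a saturated index vanishes except possibly for its diagonal entry $\partial_iV\le0$.

The free coordinates and $s$ therefore span an invariant subspace. On it the Jacobian is $-\Gamma H$, where $\Gamma$ is positive diagonal and
$$H=\begin{pmatrix}Q&q\\q^\top&0\end{pmatrix}.$$
Here $Q\succ0$ and $q\neq0$ are the free parts of $\nabla^2(g+s^\dagger\ell)$ and $\nabla\ell$. By the Schur complement, $H$ is nonsingular with exactly one negative eigenvalue. Conjugating to $-\Gamma^{1/2}H\Gamma^{1/2}$ shows that $-\Gamma H$ has one positive eigenvalue, that the rest are negative, and that $H$ is positive definite on the stable subspace.

The $s$-direction is null for the quadratic form $H$, so it is not in $E^{cs}$. Thus $M$ is locally a $C^k$ graph $p=\chi(\theta)$.

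**The separatrix near the saddle.** Choose $\rho$ so small that the closed $\rho$-ball around $z^\dagger$ lies in $U$ and contains no other zero of $f$ in $\overline\Omega$. On the shell $\rho/2\le|z-z^\dagger|\le\rho$ in $\overline\Omega$ we have $|f|\ge\delta>0$. By (4), crossing the shell lowers $V$ by at least $c_0\delta\rho/2$. Since $V\ge V^\dagger$ on $\Sigma$, points of $\Sigma$ close enough to $z^\dagger$ never cross it. Hence they lie in $M$.

Choose a small $\beta>0$, and then a small ball $O$ around $\theta^\dagger$, such that $|\chi-p^\dagger|<\beta/2$ on $O$ and $\Sigma\cap Z\subset M$, where
$$Z=\bigl(O\cap(0,1)^n\bigr)\times(p^\dagger-\beta,p^\dagger+\beta).$$
The parts of $Z$ above and below the graph are connected and avoid $\Sigma$. Each therefore lies in a single basin.

At $(\theta^\dagger,p^\dagger\pm\beta/2)$ we have $V=V^\dagger$ and $\partial_iV\ne0$ for a free $i$. So there are points of $Z$ arbitrarily close to these with $V<V^\dagger$. By (5), the upper part lies in $B_{\rm low}$ and the lower part in $B_{\rm high}$. The graph borders both open basins, so $\Sigma\cap Z=M\cap Z$.

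Every orbit in $\Sigma$ enters this connected graph, and the flow maps are diffeomorphisms. Hence $\Sigma$ is a connected embedded $C^k$ hypersurface with one basin on each side. Since $k$ is arbitrary, part 3 follows. ∎

### 5.2 Proof of Theorem 3.2: explicit basin tests

The first test is (5). For the second, put
$$W=\sum_iD(\theta_i^\dagger\|\theta_i)-\frac{D(p^\dagger\|p)}{\kappa p^\dagger}.$$
We use the identity $\frac{d}{dt}D(a\|b)=(b-a)\frac d{dt}\log\frac b{1-b}$. By convexity,
$$\frac d{dt}\sum_iD(\theta_i^\dagger\|\theta_i)=\bigl\langle\theta^\dagger-\theta,(1-p)\nabla\ell+p\nabla g\bigr\rangle\le(1-p)(\ell_a-\ell)+p(V^\dagger-g).$$
Also
$$\frac d{dt}\frac{D(p^\dagger\|p)}{\kappa p^\dagger}=\bigl(ps^\dagger-(1-p)\bigr)(\ell-\ell_a).$$
Subtracting gives
$$\dot W\le-p\,\bigl[g+s^\dagger(\ell-\ell_a)-V^\dagger\bigr]\le0.$$

Since $W(z^\dagger)=0$, the forward invariant set $\{W<0\}$ avoids both $\Sigma$ and $\{p=p^\dagger\}$. Theorem 3.1 now gives the second test. Pinsker's inequality $D(a\|b)\ge2(a-b)^2$ gives the last claim. ∎

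### 5.3 Transport of the normal to the separatrix

A *normal* at $z\in\Sigma$ is a nonzero covector that annihilates $T_z\Sigma$ and is positive on the side of $B_{\rm high}$. The flow pulls normals back to normals.

**Lemma 5.1 (Crossing criterion).** *If every normal is negative on $\partial/\partial p$, then the threshold law holds, and the normals are the positive multiples of $d\psi-dp$.*

*Proof.* Fix $\theta$. By Theorem 3.2, $(\theta,p)$ lies in $B_{\rm high}$ for $p$ near $0$ and in $B_{\rm low}$ for $p$ near $1$. So the vertical line meets $\Sigma$ in a nonempty compact set. Every intersection is transversal and passes from $B_{\rm high}$ to $B_{\rm low}$ as $p$ increases. The intersections are thus finite in number, and two consecutive ones are impossible. The implicit function theorem makes the unique intersection smooth in $\theta$. ∎

For ODE (2), introduce
$$u=se,\quad r_i=\frac{\Delta_i\theta_i}{2w_i},\quad E=\frac{e^2-e_a^2}2,\quad b_i=2w_i^2m_i,\quad k_i=\Delta_im_i,\quad\gamma=2\kappa s(1+s).$$
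In the coordinates $y_i=x_i/(2w_i)$ and $y_0=\log(1-p)/(2\kappa)$, the rescaled field has components $u-r_i$ and $-E$. Thus skill $i$ grows exactly when the practice signal $u$ exceeds $r_i$.

From now on, a prime denotes the derivative in **backward** rescaled time. Then
$$r_i'=k_i(r_i-u),\qquad e'=\sum_ib_i(u-r_i),\qquad s'=\gamma E.\tag{6}$$
Write a normal as $N\,dy_0+\sum_ia_i\,dy_i$, and put
$$\Lambda=\sum_ia_i,\qquad F=Ne-s\Lambda.$$
Lemma 5.1 requires $N>0$. Since $\partial s/\partial y_0=\gamma$, $\partial e/\partial y_i=-b_i$ and $\partial r_i/\partial y_i=k_i$, the pulled-back normal satisfies
$$a_i'=b_iF-k_ia_i,\qquad N'=\gamma e\Lambda.\tag{7}$$
Because the vector field is tangent to $\Sigma$,
$$\sum_ia_i(u-r_i)=NE.\tag{8}$$

**Lemma 5.2 (An invariant cone).** *At points of $\Sigma$ near $z^\dagger$,*
$$N>0,\qquad F>0,\qquad a_i>0\ \text{ for all } i.\tag{9}$$
*These inequalities persist on any backward interval on which $e'\ge-\kappa e_a^2\,e$.*

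*Proof.* The coefficient of $d\theta_i$ in the normal is $\omega_i=a_i/(2w_im_i)$. It satisfies
$$\omega_i'=w_iF-\bigl[k_i+2w_i(2\theta_i-1)(u-r_i)\bigr]\omega_i,\tag{10}$$
and this equation remains valid on the faces of the cube. At $z^\dagger$ the bracket is nonnegative.

The annihilator of $E^{cs}$ is a left eigenvector for the positive eigenvalue. So by (10), every $\omega_i$ is a positive multiple of $F$ at $z^\dagger$. The same is then true of $\Lambda$, since a free index exists, and of $N$, by (7). As $B_{\rm high}$ lies below $M$, we have $N>0$. Continuity of the tangent planes of $M$ gives (9) nearby.

While $F\ge0$, (7) keeps $a_i$ and $N$ positive. At a first zero of $F$ we have $N=s\Lambda/e$, and hence
$$F'=s\Lambda\Bigl[\kappa(1+s)(e^2+e_a^2)+\frac{e'}e\Bigr]+s\sum_ik_ia_i>0.$$
This is impossible at a first zero. ∎

**Lemma 5.3 (States on the separatrix).** *On $\Sigma\setminus\{z^\dagger\}$, if $E\ge0$ then $\min_ir_i<se_a$, and if $E\le0$ then $\max_ir_i>se_a$.*

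*Proof.* Put $h_0=e-e_a$ and $h_i=r_i-se_a$. In forward rescaled time $\tau$,
$$\frac{dh_0}{d\tau}=\sum_ib_i(h_i-sh_0),\qquad \frac{dh_i}{d\tau}=k_i(sh_0-h_i)+\tfrac12\gamma e_a(e+e_a)h_0.$$
This linear system preserves both orthants.

Suppose $h\ge0$ at a point of $\Sigma$. Then $s$ decreases to $s^\dagger$, so $r_i\ge se_a\ge s^\dagger e_a$. By (3), $\theta\ge\theta^\dagger$. Together with $e\ge e_a$, this forces $\theta=\theta^\dagger$, and a free index then gives $s=s^\dagger$.

If instead $h\le0$, then $s$ increases to $s^\dagger$, so $r_i\le se_a\le s^\dagger e_a$ and $\theta\le\theta^\dagger$. In the same way, the point is $z^\dagger$. ∎

### 5.4 Proof of Theorem 3.3: threshold law for two skills

Every point of $\Sigma\setminus\{z^\dagger\}$ is reached by a backward orbit that starts where (9) holds. We show that $N>0$ along such an orbit. Define
$$R_i=ua_i+N\max\{-E,0\},\qquad i=1,2.$$
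While $R_1,R_2\ge0$, (7) gives $N'\ge-CN$ with $C$ locally bounded, so $N$ stays positive. It therefore suffices to keep $R_1$ and $R_2$ positive.

**Three regions.** The orbit passes through the following regions.

- *Region I:* $\min_i r_i<se_a$ and $\max_i r_i>u$.
- *Region II:* $\max_i r_i\le u$. Lemma 5.3 gives $E>0$. With $v_i=u-r_i$, we have $v_i'=\gamma eE+s\sum_jb_jv_j+k_iv_i$ and $E'=e\sum_jb_jv_j$. So the region is backward invariant, and $e'\ge0$ in it.
- *Region III:* $\min_i r_i\ge se_a$. Lemma 5.3 gives $E<0$. Hence $r_i'>0$ and $s'<0$, and this region is backward invariant too.

Thus the orbit spends an initial interval, possibly empty, in Region I. If it leaves, it stays in II or in III. By Lemma 5.3, on the closure of a nonempty initial interval we can fix the labels so that
$$r_1<r_2,\qquad r_2\ge u,\qquad r_2>se_a,\qquad\text{and } r_1<se_a\text{ if }E\ge0.\tag{11}$$

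**A boundary computation.** Suppose $E<0$, $N>0$ and $R_i=0$, and let $j$ be the other index. Then $a_i=NE/u<0$, and (8) gives $a_j(r_j-u)=|a_i|r_i$. Put
$$A=Ne-sa_i=\frac{N(e^2+e_a^2)}{2e}.$$
From (6) and (7),
$$R_i'=-\gamma eEa_j+b_jA(r_j-u)-uk_ia_i+b_i(Ar_i-usa_j).$$
If $r_j>u$, the first three terms are positive. It follows that $R_i'>0$ in each of two situations.

- **(a)** $r_j\ge se_a$. Here $r_j-u\ge s(e_a-e)$, so $usa_j\le Nr_i(e+e_a)/2\le Ar_i$.
- **(b)** $r_j>u$, $r_i\ge u$ and $Nr_i\ge s^2\Lambda$. Here
$$Ar_i-usa_j=e(Nr_i-s^2\Lambda)+s|a_i|(r_i-u)\ge0.$$

**Region I.** Introduce
$$X=Nr_2-s^2\Lambda,\qquad J=\frac{\Delta_2}{2w_2^2}\,a_2+N\Bigl(\frac{r_2}s-e\Bigr),$$
so that $a_2'=b_2(X/s-J)$. By (9) and (11), the four quantities $R_1,R_2,X,J$ are initially positive. We claim that they stay positive on the closed initial interval.

Suppose not, and consider the first time at which one of them vanishes. All four are then nonnegative, and $N>0$. We first note that at this time
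$$E<0\text{ and }a_2\le0\quad\Longrightarrow\quad r_1>u\text{ and }\Lambda>0.\tag{12}$$
Indeed, (8) reads $a_1(r_1-u)=N|E|+|a_2|(r_2-u)$. If $r_1\le u$, then $R_1\ge0$ bounds the left side by $N|E|(u-r_1)/u<N|E|$, a contradiction. So $u<r_1<r_2$, and the same identity gives $a_1>|a_2|$.

In each case below we find a vanishing quantity with positive left derivative, which is impossible at a first zero.

1. *Some $R_i=0$, and $E<0$.* For $i=1$, apply (a). For $i=2$, apply (b), using (12) and $X\ge0$.

2. *Some $R_i=0$, and $E>0$.* Here $a_1,a_2\geq0$ and $a_1(u-r_1)=NE+a_2(r_2-u)>0$, so it is $a_2$ that vanishes. By (11),
$$s\Lambda=\frac{sNE}{u-r_1}<\frac{N(e+e_a)}2<Ne.$$
Hence $R_2'=ub_2F>0$.

3. *Some $R_i=0$, and $E=0$.* Here $r_1<u<r_2$, so (8) forces $a_1=a_2=0$. The left derivative of $R_1$ is $Ne\,(ub_1-\max\{e',0\})$. It is positive because $e'<b_1u$ by (6).

4. *$R_1,R_2>0$ and $J=0$.* Then $a_2\le0$, and so $E<0$. By (12), $N'>0$, $r_2'>0$, $s'<0$ and $e'<0$. Also $a_2'=b_2X/s\ge0$. Hence $J'>0$.

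5. *$X=0$.* Put $\varrho=r_2/s$. Then $\Lambda>0$, $F=N(e-\varrho)\le0$ and $a_2'=-b_2J\le0$. By (8) and (11),
$$a_1(r_2-r_1)=NE+\Lambda(r_2-u)=\tfrac N2\bigl[(\varrho-e)^2+\varrho^2-e_a^2\bigr]>0.$$
So $a_1'<0$ and $\Lambda'<0$. Since $er_2-2sE\ge se_a^2$,
$$X'=\gamma\Lambda(er_2-2sE)+Nr_2'-s^2\Lambda'>0.$$

This proves the claim.

**Regions II and III.** On entry to Region II we have $E>0$ and $r_2=u$. Hence $a_i=R_i/u>0$ and $F=X/s>0$, so (9) holds. It also holds if the orbit starts in Region II. Lemma 5.2 preserves (9) from then on, because $e'\ge0$.

On entry to Region III, or at a start in it, we have $R_1,R_2>0$. Situation (a) applies to both indices there, so neither can vanish.

Thus $N>0$ on all of $\Sigma$, and Lemma 5.1 completes the proof. ∎

### 5.5 Proof of Theorem 3.4: monotone threshold

**Case 1.** Use the coordinates $x$ and $\zeta=\log(1-p)$. The rescaled field has components $-s\,\partial_i\ell-\partial_ig$ and $\kappa(\ell_a-\ell)$. Its Jacobian has nonnegative off-diagonal entries. By (A1), the entries linking $\zeta$ with each $x_i$ are positive, so the Jacobian is irreducible.

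A solution starting below a point of $B_{\rm low}$ in the coordinatewise order stays below its orbit. It therefore exists for all rescaled time and has $s\to0$. Thus $B_{\rm low}$ is a lower set, and every normal has nonnegative entries.

Each normal is the pullback of a later one by a matrix with positive entries. So all its entries are positive, and Lemma 5.1 gives the threshold law with $\partial_i\psi>0$.

**Case 2.** Since $e=\sum_iw_i(1-\theta_i)$,
$$e'\ge-\sum_ib_ir_i=-\sum_iw_i\Delta_i\theta_i^2(1-\theta_i)\ge-\bigl(\max_i\Delta_i\bigr)e\ge-\kappa e_a^2\,e.$$
By Lemma 5.2, (9) holds on all of $\Sigma$. Lemma 5.1 gives both conclusions. ∎

### 5.6 Proof of Theorem 3.5: more skill can be harmful

For small $\varepsilon>0$, take
$$w=(\varepsilon,1-\varepsilon),\qquad\theta_a=1-\varepsilon/2,\qquad\Delta=2\varepsilon^2,\qquad\kappa=8c.$$
Then $\kappa e_a^2=c\Delta$, $\theta^\dagger=(\frac12,1)$ and $s^\dagger=1$.

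**An orbit on a face.** On the invariant face $\theta_2=1$, put $\xi=1-\theta_1$, and let $\sigma$ be $\Delta$ times backward rescaled time. Then (6) becomes
$$\frac{d\xi}{d\sigma}=-\xi(1-\xi)(1-\xi-s\xi),\qquad\frac{ds}{d\sigma}=-c\,s(1+s)(1-4\xi^2).$$
This system does not depend on $\varepsilon$. Its Jacobian at $(\frac12,1)$ is $\begin{pmatrix}1/2&1/8\\8c&0\end{pmatrix}$, whose unstable eigenvector has positive entries. So there is an orbit that tends to $(\frac12,1)$ as $\sigma\to-\infty$ and lies in $\{\xi<\frac12,\ s<1\}$.

Along this orbit both coordinates decrease to zero, with $\log\xi\sim-\sigma$ and $\log s\sim-c\sigma$. As $c<1$, we get $s/\xi\to\infty$. Therefore the function
$$\phi=\xi-\frac{s(1-4\xi^2)}{8(1-\xi-s\xi)},$$
which is always less than $\frac12$, is eventually negative. Fix $\sigma_1$ and $\delta>0$ with $\phi\le-\delta$ on $[\sigma_1,\sigma_1+1]$. Let $\beta$ be the value of $s\xi$ at $\sigma_1+1$. These constants do not depend on $\varepsilon$.

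**The normal along this orbit.** For very negative $\sigma_0$, the point of the orbit at time $\sigma_0$ lies in $M$. It is a limit of points of $\Sigma\cap Z$. Transport the limiting normal from there. Equations (7), (8) and (10) hold by continuity, with $a_2=0$.

By (8), $a_1=NE/(u-r_1)$ is a positive multiple of $N$. Hence $N$ is positive and increasing, and substitution gives $F=\varepsilon N\phi$. For $\eta=\omega_2/N$, (10) gives
$$\frac{d\eta}{d\sigma}=\frac{w_2}{2\varepsilon}\Bigl[\phi-2\Bigl(s\xi-\frac\varepsilon{w_2}\Bigr)\eta\Bigr]-\eta\,\frac{d\log N}{d\sigma}.$$

Fix $\varepsilon$ so small that $\varepsilon/w_2\le\beta/2$ and $w_2\delta/(2\varepsilon)>1/\beta$. Suppose that $\eta\ge0$ on $[\sigma_0,\sigma_1+1]$. Then on that interval
$$\frac{d\eta}{d\sigma}\le\frac{w_2}{2\varepsilon}(\phi-\beta\eta).$$
The starting value $\eta(\sigma_0)$ stays bounded as $\sigma_0\to-\infty$, and $\phi<\frac12$. So for $\sigma_0$ negative enough, $\eta(\sigma_1)\le1/\beta$. But then
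$$\eta(\sigma_1+1)\le\frac1\beta-\frac{w_2\delta}{2\varepsilon}<0,$$
a contradiction.

Thus $\eta<0$ at some finite time. By continuous dependence, $\omega_2/N<0$ at nearby points of $\Sigma$. By Theorem 3.3 and Lemma 5.1, this ratio has the sign of $\partial_2\psi$. ∎

### 5.7 Proof of Proposition 3.6: endpoints and AI quality

**Endpoints.** Fix $p\in(0,1)$. The logit velocities $\dot x_i$ are bounded. So a learner starting close enough to $\mathbf 1$ stays near $\mathbf 1$ for an arbitrarily long time, during which the logit of $p$ falls at rate at least $\kappa\ell_a/2$. By part 2 of Theorem 3.1, this learner lies in $B_{\rm high}$. Hence $\psi\to1$ at $\mathbf 1$. When $\theta^L=\mathbf 0$, the same argument near $\mathbf 0$, where $\ell>\ell_a$, gives $\psi\to0$.

**AI quality.** On the graph of $\psi$, the flow with AI loss $\tilde\ell_a$ satisfies
$$\frac d{dt}\bigl(p-\psi(\theta)\bigr)=\kappa p(1-p)(\ell_a-\tilde\ell_a)>0.$$
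So this flow preserves $\{p\ge\psi\}$. That set avoids a neighborhood of $(\mathbf 1,0)$, and hence $\tilde\psi\le\psi$. At a point of equality the two graphs would be tangent. This is impossible, because the new vector field is tangent to one graph and transversal to the other. ∎

## 6 Conclusion, limitations, and future work

The two-basin structure of adaptive delegation follows from convexity and holds for any number of interacting skills. Monotonicity in skill is more fragile. With aggregated skills it is guaranteed by $\kappa(1-\theta_a)^2\ge\max_i\Delta_i$, and no smaller constant guarantees it. With two skills, a unique delegation threshold survives even when monotonicity fails.

One case is left open. For (2) with $n\ge3$ and $\kappa(1-\theta_a)^2<\max_i\Delta_i$, Theorems 3.1 and 3.2 give a smooth separatrix in an explicit band, but we do not know whether it is always a graph over the skills. Noisy updates and AI capability that changes over time are also outside our analysis.
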